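# A Sharp Threshold for the Sample Complexity of Top-$k$ Selection with Smooth, Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A top-$k$ selection module must be trained while running only $k$ of its $m$ candidate items on each example. Gong, Sun and Li (2026) observe that this becomes harder as $m$ grows, and point to the search space of size $O(m^k)$. We determine when this search must be paid for in data.

We consider frozen black-box items with bounded outputs, one pass over i.i.d. examples, and unlimited computation. We take the worst case over losses that are smooth and strongly convex in the aggregated output, with condition number $\kappa$. The goal is a $k$-sparse router that matches, up to a small fixed error, the best $s$-sparse router in a class of polynomial size, where $2\le s\le k$. We prove that the exponent of $m$ in the sample complexity is
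$$\Theta_\kappa\big(1+(\lceil\kappa\rceil s-k)_+\big).$$
It equals $2$ when $k\ge\lceil\kappa\rceil s$, and it equals $s$ when $k=s$ and $\kappa>1$. The critical ratio $k/s$ is therefore an integer. For $\kappa=1.01$, activating $1.99s$ items still requires $m^{\Omega(s)}$ examples, whereas $2s$ items require only $\tilde O(m^2)$.

## 1 Introduction

Routers in Mixture-of-Experts (MoE) models and rerankers in Retrieval-Augmented Generation (RAG) fit a common abstraction. On an example $(x,y)$, each item $i\in[m]$ has an output $h_i\in\mathbb R^d$, which is known only if the item is run. A *$k$-sparse router* $\pi$ maps $x$, possibly at random, to a probability vector $\pi(x)$ with at most $k$ nonzero entries. Its risk is
$$J(\pi)=\mathbb E\,\mathcal L\Big(y,\ \sum_{i=1}^m\pi_i(x)\,h_i\Big).\tag{1}$$
This is the set-level objective of Gong et al. (2026), with the prediction module frozen. They optimize it by combining a policy gradient with a supervised gradient, and they prove convergence to approximate stationarity.

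Stationarity does not say whether a good subset has been found. In their synthetic experiments, selection accuracy falls steeply as $m$ increases. This could be a defect of current gradient estimators, or it could be a limit on the information that $k$ evaluations provide. If all $m$ items could be run, empirical risk minimization over a class $\Pi$ would need only $O(\log|\Pi|)$ examples at fixed accuracy.

We therefore ask: **how many examples does a learner with $k$ active items need in order to match the best $s$-sparse router?** The case $k=s$ is ordinary top-$k$ training. Taking $k>s$ measures how much additional active items help.

For squared loss, polynomially many examples are known to suffice, because the risk depends only on pairs of items (Zolghadr et al., 2013; Foster et al., 2016). Other losses create interactions of every order. We show that the number of active items needed to avoid learning those interactions is set by the condition number of the loss, rounded up.

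**Contributions.** For frozen items, one-pass training and worst-case losses of condition number $\kappa$, we prove the following.

- With $k\ge\lceil\kappa\rceil s$, a total of $O(\kappa^2m^2\log|\Pi|/\varepsilon^2)$ examples suffices to match any finite class $\Pi$ of input-dependent $s$-sparse routers. The exponent $2$ is optimal. The algorithm is not computationally efficient for large $\Pi$.
- Below this threshold, the optimal exponent is proportional to the deficit $\lceil\kappa\rceil s-k$, up to constants depending on $\kappa$.
- With $k=s$ and any $\kappa>1$, the exponent is exactly $k$. No gradient estimator can avoid the $m^k$ search on this class of losses.

## 2 Related Work

**Top-$k$ selection and MoE theory.** Liu et al. (2023), Panda et al. (2025) and Gong et al. (2026) design richer training signals for sparse routers. Ghosh et al. (2026) and He et al. (2026) derive risk bounds for sparse MoE models. Our subject is the separate cost of not observing the unselected items.

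**Learning from limited observations.** Cesa-Bianchi et al. (2010) and Hazan and Koren (2012) learn dense linear predictors from a few attributes per example. Bullins et al. (2016) prove precision limits in that model.

The closest positive results concern online sparse regression with squared loss (Zolghadr et al., 2013; Foster et al., 2016). Foster et al. obtain $\mathrm{poly}(m)\sqrt T$ regret from $s+2$ features, using exponential weights and random probes of pairs. We use both devices, and our upper bound for $\kappa=1$ is essentially theirs.

Averaging independent draws is Maurey's method (Pisier, 1981). Trading variance against curvature also underlies $Q$-aggregation (Dai et al., 2012) and the method of Saad and Blanchard (2022), which mixes two experts to compete with the best single one.

**Relaxed sparsity.** Sparse optimization algorithms enlarge the support by a factor that depends on a restricted condition number (Shalev-Shwartz et al., 2010; Axiotis and Sviridenko, 2020). Lin et al. (2026) study the corresponding computational barrier. That condition number is measured in weight space, so it is infinite if two items coincide. Ours concerns only the loss in output space, the items may be arbitrarily correlated, and the resource we count is data.

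**Hidden subsets.** Planted-set lower bounds go back to Nemhauser and Wolsey (1978). Simchowitz et al. (2016) use limited independence to force exhaustive search in best-of-$K$ bandits. We hide a set in the same spirit, using the secret sharing scheme of Shamir (1979). To obtain the ceiling in $\lceil\kappa\rceil$, we bundle symbols along an expanding graph, as in the codes of Alon et al. (1992). We add consistency checks of the kind used in hardness of approximation.

## 3 Objective and Averaged Selection

### 3.1 The learning problem

Fix integers $2\le s\le k$. The learner knows $\mathcal L$ and a finite class $\Pi$ of deterministic $s$-sparse routers. It receives $T$ i.i.d. examples $(x,y,h_1,\dots,h_m)$ from an unknown distribution.

On each example it sees $(x,y)$ and may read at most $k$ of the outputs $h_i$, chosen adaptively. It cannot return to an example. Finally, it outputs a possibly randomized $k$-sparse router $\hat\pi$. Its *excess risk* is
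$$\mathbb E\,J(\hat\pi)-\min_{\pi\in\Pi}J(\pi).$$
The hybrid-gradient method, run with frozen items on fresh examples, is such a learner for every choice of its hyperparameters.

### 3.2 A quadratic lower bound that is exact on average

The following lemma is the basis of the method. Its proof is in Appendix A.

**Lemma 3.1.** *Let $\ell:\mathbb R^d\to\mathbb R$ be $1$-strongly convex and $\kappa$-smooth, and let $n\ge\kappa$ be an integer. Let $v_0,v_1,\dots,v_n$ be i.i.d. bounded random vectors, and put $\bar v=\frac1n\sum_{l=1}^nv_l$. Define*
$$Q(v)=\mathbb E\Big[\ell(\bar v)+\langle\nabla\ell(\bar v)-\bar v,\ v-v_0\rangle+\tfrac12\big(\|v\|^2-\|v_0\|^2\big)\Big].\tag{2}$$
*Then $Q(v)\le\ell(v)$ for every $v$, and $\mathbb E\,Q(v_0)=\mathbb E\,\ell(\bar v)$.*

Take $v_0$ to be the output of a randomly drawn router. Then $Q$ never overestimates the loss of a competitor, and its mean is the loss of an average of $n$ routers. Low regret for $Q$ therefore gives low excess risk for the average. Since $Q$ is quadratic in the routing weights, it can be estimated for all routers at once by probing single items and pairs.

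### 3.3 Training procedure

An average of $n$ routers can use $ns$ items. To use fewer, we average only routers that share $g$ items.

For each $\pi$ and $x$, fix an $s$-set containing the support of $\pi(x)$. Given $x$, partition $\Pi$ into *cells* according to the $g$ smallest elements of this set. There are $M\le m^g$ nonempty cells, and $n$ routers from one cell use at most $ns-(n-1)g$ items. Write $C(\pi)$ for the cell of $\pi$, and $\rho^C$ for a distribution $\rho$ conditioned on the cell $C$.

Subtracting a function of $y$ does not change excess risk, so the algorithm takes $\mathcal L(y,0)=0$.

> **Algorithm 1: Training with averaged routers**
>
> **Input:** $\Pi$, $n=\lceil\kappa\rceil$, $g$, and a step size $\eta$. Let $\rho_1$ be uniform on $\Pi$.
>
> For $t=1,\dots,T$, receive $(x,y)$, write $\ell=\mathcal L(y,\cdot)$ and $\pi_i=\pi_i(x)$, and toss a fair coin.
>
> 1. **Heads.** Draw a uniform nonempty cell $C$, a uniform $i\in[m]$, and $n$ independent routers from $\rho_t^C$. Compute their average output $\bar v$ and read $h_i$. Set
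> $$\hat Q_t(\pi)=2M\,\mathbf 1[\pi\in C]\Big(\ell(\bar v)+m\big(\pi_i-\mathbb E_{\pi'\sim\rho_t^C}\pi'_i\big)\langle\nabla\ell(\bar v)-\bar v,h_i\rangle\Big).$$
> 2. **Tails.** Draw independent uniform $i,j\in[m]$ and read $h_i,h_j$. Set
> $$\hat Q_t(\pi)=m^2\Big(\pi_i\pi_j-\mathbb E_{\pi'\sim\rho_t^{C(\pi)}}\pi'_i\pi'_j\Big)\langle h_i,h_j\rangle.$$
> 3. Update $\rho_{t+1}(\pi)\propto\rho_t(\pi)\exp(-\eta\hat Q_t(\pi))$.
>
> **Output router:** On input $x$, draw $t\in[T]$ uniformly and $\pi\sim\rho_t$. Return the average weights of $n$ independent routers from $\rho_t^{C(\pi)}$.

The heads step combines a loss value with a backpropagated gradient, as a hybrid gradient does. The tails step adds a direct measurement of the interaction between two items.

## 4 Sample Complexity Guarantees

**Assumption 1 (Bounded outputs).** $\|h_i\|\le1$ for every $i$.

**Assumption 2 (Loss curvature).** For every $y$, the function $\mathcal L(y,\cdot)$ is $1$-strongly convex and $\kappa$-smooth on $\mathbb R^d$, and $\|\nabla\mathcal L(y,0)\|\le2\kappa$.

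No margin, realizability or independence between items is assumed.

Let $T(m,\varepsilon)$ be the least number of examples with the following property. For every $d$, every such loss, and every class with $|\Pi|\le m^s$, some learner has excess risk at most $\varepsilon$ under all distributions satisfying Assumption 1. Define the *sample exponent*
$$\alpha(s,k,\kappa)=\sup_{\varepsilon>0}\ \limsup_{m\to\infty}\frac{\log(1+T(m,\varepsilon))}{\log m}.$$

**Theorem 4.1 (Threshold).** *Let $2\le s\le k$, $\kappa\ge1$ and $n=\lceil\kappa\rceil$. Under Assumptions 1–2:*

*(a) If $k\ge ns$, then $\alpha=2$.*

*(b) If $k<ns$, then, with $c_\kappa=\frac1{1000n}\big(1-\frac{n-1}\kappa\big)^2>0$,*
$$\max\{2,\ c_\kappa(ns-k)\}\ \le\ \alpha\ \le\ \min\Big\{s,\ 2+\Big\lfloor\frac{ns-k}{n-1}\Big\rfloor\Big\}.$$

*(c) If $\kappa>1$, then*
$$\alpha\ \ge\ s-\Big\lfloor\sqrt{\tfrac{s(k-s)}{\kappa-1}}\Big\rfloor.$$
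*In particular, $\alpha(s,s,\kappa)=s$.*

For integer $\kappa\ge2$ and $k\le\kappa s$, put $E=(\kappa s-k)/(\kappa-1)$. The theorem and the inequality $1-\sqrt a\ge(1-a)/2$ give $E/2\le\alpha\le E+2$.

Both sides of the threshold have nonasymptotic forms. Let $\alpha^+$ denote the upper bound on $\alpha$ in (a) or (b).

**Theorem 4.2 (Upper bound).** *Under Assumptions 1–2, for every finite class with $|\Pi|\ge2$ and every $\varepsilon\in(0,1]$, excess risk $\varepsilon$ is achievable whenever*
$$T\ge 440\,\kappa^2\,m^{\alpha^+}\log|\Pi|\,/\,\varepsilon^2.$$

**Theorem 4.3 (Lower bound).** *Fix $\kappa>1$ and $\zeta>0$. There are $c,C>0$ with the following property. For all $2\le s\le k\le(\lceil\kappa\rceil-\zeta)s$ and $m\ge Cs$, there is a problem satisfying Assumptions 1–2, with $d\le Cs^2$ and $|\Pi|\le m^s$, on which worst-case excess risk $c/s$ requires*
$$T+1\ge c\,(m/s)^{cs}.$$

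Accuracy of order $1/s$ is the scale at which sparsity matters. Indeed, averaging $k$ independent items drawn from any dense mixture raises its risk by at most $\kappa/(2k)$.

The threshold has a simple explanation. The curvature of a loss can be $\kappa$ wherever the learner looks, yet close to $1$ in the direction of a hidden subset. Averaging $n$ candidates divides their variance by $n$, which compensates once $n\ge\kappa$. One might hope to average a fractional number of candidates by mixing parts of them. Appendix B.4 constructs items for which partial candidates are useless, and this forces the ceiling.

The lower bounds in Theorem 4.1 persist if the learner may read $m^{o(1)}$ outputs per training example, provided its final router is $k$-sparse. Extra probing of this size cannot replace extra active items.

## 5 Consequences for Regression, RAG and MoE

**Regression.** The loss $\frac12\|y-v\|^2$ with $\|y\|\le1$ has $\kappa=1$, so the exponent is $2$ already at $k=s$. By Theorem 4.1(c), allowing arbitrarily small changes in curvature raises the worst-case exponent to $s$.

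**Document selection.** Suppose the likelihoods $h_i=p_{\mathrm{LM}}(y\mid x,i)$ lie in $[1/R,1]$ and the loss is $-\log v$. Extend the loss differentiably outside this interval with second derivative $1$. Assumption 2 then holds with $\kappa=R^2$. Thus $\lceil R^2\rceil s$ documents and $O(R^4m^2\log|\Pi|/\varepsilon^2)$ examples suffice to match the best $s$-document reranker in $\Pi$.

**Expert selection.** Suppose the experts output logits satisfying Assumption 1. The regularized cross-entropy $\frac12\|v\|^2+\lambda\,\mathrm{CE}(y,v)$ satisfies Assumption 2 with $\kappa=1+\lambda/2$. If we drop the regularizer and allow a larger logit range, no fixed budget avoids exhaustive search.

**Corollary 5.1.** *For all fixed $2\le s\le k$, there are softmax cross-entropy problems on which excess risk of one nat requires $\Omega_{s,k}(m^s)$ examples. The number of classes and the logit range depend only on $s$ and $k$.*

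## 6 Conclusion and Limitations

For smooth, strongly convex losses, the worst-case sample exponent of top-$k$ selection is $2$ once $k\ge\lceil\kappa\rceil s$. Below that point it grows linearly in the deficit, up to constants depending on $\kappa$.

The result has three limitations.

1. It concerns information. Algorithm 1 stores a weight for every router, and sparse prediction is computationally hard even for squared loss (Foster et al., 2016).
2. The items are frozen, there is one selection layer, and examples cannot be revisited. A learner that revisits an example can eventually read all its outputs.
3. The lower bounds are worst-case over losses and distributions. They do not establish hardness for each individual loss, such as the scalar RAG likelihood.

The exact exponent between $k=s$ and $k=\lceil\kappa\rceil s$ remains open in general.

## Appendix A: Method

### A.1 Proof of Lemma 3.1

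Let $\mu=\mathbb Ev_0$, $V=\mathbb E\|v_0-\mu\|^2$ and $G=\ell-\frac12\|\cdot\|^2$. The function $G$ is convex and $(n-1)$-smooth. Since $v_0$ is independent of $\bar v$, and $\mathbb E\|\bar v-\mu\|^2=V/n$, definition (2) becomes
$$Q(v)=\tfrac12\|v\|^2+\mathbb EG(\bar v)+\langle\mathbb E\nabla G(\bar v),v-\mu\rangle-\frac{n-1}{2n}V.\tag{3}$$
Hence
$$\mathbb EQ(v_0)=\tfrac12\big(\|\mu\|^2+V/n\big)+\mathbb EG(\bar v)=\mathbb E\ell(\bar v).$$

If $n=1$, then $G$ is affine and $Q=\ell$. Otherwise, the standard inequality for smooth convex functions (Nesterov, 2004, Theorem 2.1.5) gives
$$G(v)\ge G(\bar v)+\langle\nabla G(\bar v),v-\bar v\rangle+\frac{\|\nabla G(\bar v)-\nabla G(v)\|^2}{2(n-1)}.$$
Because $\mathbb E\bar v=\mu$, Young's inequality gives
$$\mathbb E\langle\nabla G(\bar v),\bar v-\mu\rangle=\mathbb E\langle\nabla G(\bar v)-\nabla G(v),\bar v-\mu\rangle\le\frac{\mathbb E\|\nabla G(\bar v)-\nabla G(v)\|^2}{2(n-1)}+\frac{n-1}{2n}V.$$
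Take expectations in the first inequality, write $v-\bar v=(v-\mu)-(\bar v-\mu)$, and apply the second. The squared gradient terms cancel, and (3) yields $\ell(v)\ge Q(v)$. ∎

### A.2 Proof of Theorem 4.2

Put $Z=m^{\alpha^+}$. With $\ell(0)=0$, Assumption 2 gives $|\ell(v)|\le3\kappa$ and $\|\nabla\ell(v)-v\|\le3\kappa$ on the unit ball.

First suppose that $k\ge ns$ or $\alpha^+<s$. Run Algorithm 1 with $g=0$ if $n=1$, and with $g=\alpha^+-1$ otherwise.

**Budget.** Tails reads at most two items.

If $n\ge2$, then $g<s$ and $(n-1)g\ge(ns-k)_++1$. Heads therefore reads at most $ns-(n-1)g+1\le k$ items, and the output router is $k$-sparse.

If $n=1$, the output router is $s$-sparse. There is one cell, so $\ell(\bar v)$ cancels from the update. Also $\nabla\ell(\bar v)-\bar v=\nabla\ell(0)$. Heads then needs only $h_i$.

**Mean.** Condition on the past and on the entire current example. For each cell $C$, let $Q^C$ be the function (2) in which $v_0$ is the output of a router drawn from $\rho_t^C$.

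In expectation, heads contributes the first two terms of (2) and tails contributes the third. Thus
$$\mathbb E\hat Q_t(\pi)=Q^{C(\pi)}\Big(\sum_i\pi_ih_i\Big).$$
Let $\hat\pi_t$ be the output router with its index fixed at $t$. Applying Lemma 3.1 in each cell and removing the conditioning gives
$$\mathbb E\hat Q_t(\pi)\le J(\pi)\quad\text{for all }\pi\in\Pi,\qquad\mathbb E\sum_\pi\rho_t(\pi)\hat Q_t(\pi)=\mathbb EJ(\hat\pi_t).\tag{4}$$

**Range and variance.** Since $Mm\le Z$ and $m^2\le Z$, we have $|\hat Q_t(\pi)|\le12\kappa Z$.

Any two probability vectors are at squared distance at most $2$. This applies both to $(\pi_i)_i$ and to $(\pi_i\pi_j)_{i,j}$. Under the same conditioning as above,
$$\mathbb E\hat Q_t(\pi)^2\le2M\,(18\kappa^2+36\kappa^2m)+m^2\le110\kappa^2Z.$$

**Regret.** Set $\eta=\varepsilon/(220\kappa^2Z)$, so that $\eta|\hat Q_t|\le1$. Use $e^{-a}\le1-a+a^2$ for $|a|\le1$, and telescope the logarithm of the total weight. For every $\pi^*\in\Pi$, this gives
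$$\sum_{t}\Big(\sum_\pi\rho_t(\pi)\hat Q_t(\pi)-\hat Q_t(\pi^*)\Big)\le\frac{\log|\Pi|}\eta+\eta\sum_{t,\pi}\rho_t(\pi)\hat Q_t(\pi)^2.$$
By (4), the excess risk is at most $\log|\Pi|/(\eta T)+110\eta\kappa^2Z\le\varepsilon$.

**The remaining case, $\alpha^+=s$.** Read a uniformly random $s$-set. If it is the set assigned to $\pi(x)$, let $\hat Q_t(\pi)$ be $\binom ms$ times the loss of $\pi$. Otherwise let $\hat Q_t(\pi)=0$. Use the same update, and let $\hat\pi_t$ draw one router from $\rho_t$. Then (4), the range bound and the variance bound all hold, so the same argument applies. ∎

Theorem 4.2 implies the upper bounds in Theorem 4.1.

## Appendix B: Lower-Bound Analysis

In all the instances below, $(x,y)$ is constant, the loss is nonnegative, and the outputs take finitely many values. A deterministic router is then a weight vector $w$. If a construction has fewer than $m$ items, we fill the pool with exact copies of one item. This changes neither the available information nor the achievable risks.

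### B.1 Lemmas

**Lemma B.1 (Hiding).** *Let $\mathbb P_0$ and $\mathbb P_z$ be distributions of $(h_1,\dots,h_m)$, with risks $J_0$ and $J_z$, where $z$ is a random index. Call $B\subseteq[m]$ safe for $z$ if $(h_i)_{i\in B}$ has the same law under $\mathbb P_z$ and $\mathbb P_0$. Suppose that, for some $\lambda_0>\lambda_1\ge0$:*

1. *$J_0(w)\ge\lambda_0$ for every $k$-sparse $w$;*
2. *$\min_{\pi\in\Pi}J_z(\pi)\le\lambda_1$ for every $z$;*
3. *every fixed $B$ with $|B|\le k$ is unsafe with probability at most $\gamma$ over $z$.*

*Then a learner with excess risk at most $(\lambda_0-\lambda_1)/2$ under every $\mathbb P_z$ needs*
$$T+1\ge\frac{\lambda_0-\lambda_1}{2\lambda_0\gamma}.$$

*Proof.* Fix all of the learner's coins, including those of its output router. A transcript $\tau$ lists the queried sets $B_1,\dots,B_T$ and their observed values. It determines an output $w_\tau$, whose support we call $B_{T+1}$.

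The probability of $\tau$ is the product over examples of the probability that the outputs on $B_t$ take the listed values. This remains true for adaptive queries. If all $T+1$ sets are safe, then $\mathbb P_z(\tau)=\mathbb P_0(\tau)$ and $J_z(w_\tau)=J_0(w_\tau)$.

Since the loss is nonnegative, a union bound over these sets gives
$$\mathbb E_z\sum_\tau\mathbb P_z(\tau)J_z(w_\tau)\ge\lambda_0\big(1-(T+1)\gamma\big).$$
After averaging over the coins, the left side is at most $(\lambda_0+\lambda_1)/2$. Rearranging proves the claim. ∎

**A hidden codeword.** Fix a prime $p\ge s$, an integer $q\ge1$, and an integer $0\le r<s$. Let $\mathcal C\subseteq\mathbb F_p^s$ consist of the evaluations of polynomials of degree less than $r$ at $s$ distinct points. For $r=0$, take $\mathcal C=\{0\}$. Then $|\mathcal C|=p^r$. By interpolation, any $r$ coordinates of a uniform codeword are independent and uniform.

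A *key* is a pair $(j,b)\in[s]\times[q]$. Each example assigns a label $\sigma(j,b)\in\mathbb F_p$ to every key.

- Under $\mathbb P_0$, all labels are independent and uniform.
- Under $\mathbb P_z$, for $z\in[q]^s$, the labels of the *planted keys* $(j,z_j)$ form a uniform codeword. All other labels remain independent and uniform.

A set of keys containing at most $r$ planted keys has the same label distribution in both cases. For uniform $z$, a fixed set of at most $N$ keys contains more than $r$ planted keys with probability at most
$$\binom N{r+1}q^{-(r+1)}.\tag{5}$$

In $\mathbb R^{[s]\times\mathbb F_p}$, define
$$K=\operatorname{conv}\Big\{\frac1s\sum_{j=1}^se_{j,c_j}:c\in\mathcal C\Big\},\qquad\psi(v)=\frac12\|v\|^2+\frac{\kappa-1}2\operatorname{dist}(v,K)^2.$$
Half the squared distance to a closed convex set is convex and $1$-smooth. Also, $K$ lies in the unit ball. Hence $\psi$ satisfies Assumption 2.

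For a probability vector $P$ on keys, put $v_P=\sum_{j,b}P(j,b)\,e_{j,\sigma(j,b)}$. Under $\mathbb P_z$, if $P$ is uniform on the planted keys, then
$$v_P\in K\quad\text{and}\quad\psi(v_P)=\frac1{2s}.\tag{6}$$

**Lemma B.2 (Loss under the null).** *Let $W$ be a fixed set of at most $N$ keys, and let $r'\ge r$ be an integer. Under $\mathbb P_0$, with probability at least $1-2^Np^{\,r-r'-1}$, no codeword agrees with the labels of more than $r'$ keys of $W$. On this event, every probability vector $P$ satisfies*
$$\psi(v_P)\ge\frac{P(W)^2+(\kappa-1)\big(P(W)-r'/s\big)_+^2}{2N}.$$

*Proof.* A fixed codeword $c$ satisfies $\sigma(j,b)=c_j$ on $r'+1$ fixed keys with probability $p^{-r'-1}$. Take a union bound over the $p^r$ codewords and at most $2^N$ subsets of $W$.

Let $U=\{(j,\sigma(j,b)):(j,b)\in W\}$, so that $|U|\le N$. On the stated event, each generator of $K$ has mass at most $r'/s$ on $U$. The same then holds for every point of $K$.

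The vector $v_P$ has mass at least $P(W)$ on $U$. By Cauchy–Schwarz,
$$\|v_P\|^2\ge\frac{P(W)^2}N,\qquad\operatorname{dist}(v_P,K)^2\ge\frac{(P(W)-r'/s)_+^2}N.$$
Substituting into $\psi$ completes the proof. ∎

### B.2 The exponent is at least two

Take $d=1$ and the loss $v^2/2$, which satisfies Assumption 2 for every $\kappa\ge1$. Under $\mathbb P_0$, let the $h_i$ be independent uniform signs. Then $J_0(w)=\|w\|^2/2\ge1/(2k)$ for every $k$-sparse $w$.

Let $z=\{i,j\}$ be a uniform pair, and let $\mathbb P_z$ be $\mathbb P_0$ conditioned on $h_i=-h_j$. Let $\Pi$ consist of the uniform distributions on pairs. The planted pair has risk zero.

A set is safe unless it contains $z$, so we may take $\gamma=\binom k2/\binom m2$. Lemma B.1 gives $\alpha\ge2$. This completes Theorem 4.1(a). ∎

### B.3 Proof of Theorem 4.1(c) and Corollary 5.1

Let $r=s-1-\big\lfloor\sqrt{s(k-s)/(\kappa-1)}\big\rfloor$. If $r<0$, there is nothing to prove. Otherwise $(\kappa-1)(s-r)^2>s(k-s)$, which is equivalent to
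$$\frac{1+(\kappa-1)(1-r/s)^2}{2k}>\frac1{2s}.\tag{7}$$

Take $q=\lfloor m/s\rfloor$. The items are the keys, with outputs $h_{(j,b)}=e_{j,\sigma(j,b)}$, and the loss is $\psi$. For each $z$, the class $\Pi$ contains the uniform distribution on the planted keys. By (6), we may take $\lambda_1=1/(2s)$.

Apply Lemma B.2 with $W=\operatorname{supp}w$, $N=k$ and $r'=r$. It allows us to take $\lambda_0$ equal to $1-2^k/p$ times the left side of (7). For a large enough prime $p$, independent of $m$, we have $\lambda_0>\lambda_1$.

By (5), we may take $\gamma=\binom k{r+1}q^{-(r+1)}$. Lemma B.1 gives $\alpha\ge r+1$, which proves (c). When $k=s$, this matches the upper bound $\alpha\le s$. ∎

For Corollary 5.1, keep these items and this class, with $r=s-1$ and a prime $p\ge2^{k+1}$. Let $\mathcal U$ be the family of subsets of $[s]\times\mathbb F_p$ that contain $\{(j,c_j):j\in[s]\}$ for no $c\in\mathcal C$.

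There is one correct class, with logit $0$, and one incorrect class for each $U\in\mathcal U$. Item $(j,b)$ gives class $U$ the logit
$$\Lambda\Big(\mathbf 1[(j,\sigma(j,b))\in U]-1+\frac1{2s}\Big).$$

For the planted mixture, every incorrect logit is at most $-\Lambda/(2s)$. Its cross-entropy is at most $\log(1+|\mathcal U|e^{-\Lambda/(2s)})$.

Now fix a $k$-sparse $w$. Under $\mathbb P_0$, Lemma B.2 with $r'=r$ shows that $\operatorname{supp}v_w\in\mathcal U$ with probability at least $1/2$. That class then has logit $\Lambda/(2s)$, so $J_0(w)\ge\Lambda/(4s)$.

For $\Lambda$ large enough in terms of $s$ and $k$, Lemma B.1 applies with $\lambda_1=1$ and $\lambda_0=3$. Excess risk $1$ therefore requires $T+1\ge\lfloor m/s\rfloor^s\big/\big(3\binom ks\big)$. ∎

### B.4 Proof of Theorem 4.1(b) and Theorem 4.3

The preceding construction works only for $k<\kappa s$. We now reach $k<\lceil\kappa\rceil s$ by making each item carry several keys and penalizing inconsistent mixtures.

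Let $D=ns-k\ge1$, which forces $n\ge2$. Set
$$\delta=1-\frac{n-1}\kappa\in\Big(0,\frac1n\Big],\qquad\beta=\frac\delta{18},\qquad\Delta=\Big\lceil\frac{2ns}{\beta D}\Big\rceil.$$
Then $n\le\Delta\le3ns/(\beta D)$.

**Lemma B.3 (Expansion).** *There are permutations $f_1,\dots,f_\Delta$ of $[s]$ such that every $A\subseteq[s]$ with $|A|\ge D/n$ satisfies $\big|\bigcup_lf_l(A)\big|\ge(1-\beta)s$.*

*Proof.* Choose the permutations independently and uniformly. Fix such an $A$, and a set $Y\subseteq[s]$ with $|Y|>\beta s$. The probability that every $f_l(A)$ avoids $Y$ is at most $(1-\beta)^{\Delta|A|}\le e^{-2s}$. There are at most $4^s<e^{2s}$ pairs $(A,Y)$. ∎

**Items.** Put $q=\lfloor(m/s)^{1/\Delta}\rfloor$. An item is a pair $(u,b)\in[s]\times[q]^\Delta$. It belongs to *group* $u$, and its $l$-th key is $(f_l(u),b_l)$.

For a weight vector $w$, let $\omega$ be the distribution of the group of an item drawn from $w$. Let $P_l$ be the distribution of its $l$-th key, and put $\bar P=\frac1\Delta\sum_lP_l$. Define the inconsistency vector
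$$\Phi(w)=\Big(\omega-\tfrac1s\mathbf 1,\ P_1-\bar P,\ \dots,\ P_\Delta-\bar P\Big).$$
This map is affine, so $\Phi(w)=\sum_iw_i\Phi(e_i)$. Moreover, $\|\Phi(e_i)\|_1\le2+2\Delta\le4\Delta$.

The next lemma says that a nearly consistent mixture of $ns-D$ items puts almost all its mass on $(n-1)s$ keys.

**Lemma B.4 (Rounding down).** *For every $k$-sparse $w$, there is a set $W$ of at most $(n-1)s$ keys such that*
$$\bar P(W)\ge1-\beta-2\sqrt{\Delta s}\,\|\Phi(w)\|.$$

*Proof.* Let $A$ be the set of groups containing at most $n-1$ items of $\operatorname{supp}w$. Since $n(s-|A|)\le k$, we have $|A|\ge D/n$. By Lemma B.3, the set $\Gamma=\bigcup_lf_l(A)$ has size at least $(1-\beta)s$. Partition it into sets $\Gamma_l\subseteq f_l(A)$.

Let $W_l$ consist of the keys in $\operatorname{supp}P_l$ whose first coordinate lies in $\Gamma_l$. For $j\in\Gamma_l$, all such keys with first coordinate $j$ come from the group $f_l^{-1}(j)\in A$. Hence $|W_l|\le(n-1)|\Gamma_l|$. Cauchy–Schwarz gives
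$$P_l(W_l)=\omega\big(f_l^{-1}(\Gamma_l)\big)\ge\frac{|\Gamma_l|}s-\sqrt{|\Gamma_l|}\,\|\Phi(w)\|,$$
$$\bar P(W_l)\ge P_l(W_l)-\sqrt{|W_l|}\,\|P_l-\bar P\|.$$

The sets $W_l$ are disjoint, and their union $W$ has at most $(n-1)s$ keys. Summing over $l$ and applying Cauchy–Schwarz again,
$$\bar P(W)\ge1-\beta-\big(\sqrt{\Delta s}+\sqrt{ns}\big)\|\Phi(w)\|.$$
The claim follows from $n\le\Delta$. ∎

**Outputs and loss.** Use the hidden codeword with $r=\lfloor\beta s\rfloor$ and the least prime $p\ge\max\{s,\,2^{n/\beta}/\beta\}$. Since $r+1>\beta s$,
$$2^{ns}p^{-(r+1)}\le\beta.\tag{8}$$

On each example, also draw a vector $\chi$ of uniform signs, independent of one another and of the labels. Put $\theta=\beta/\sqrt{512\Delta^3}$. Item $i=(u,b)$ outputs
$$h_i=\Big(\frac{\langle\chi,\Phi(e_i)\rangle}{8\Delta},\ \ \frac\theta\Delta\sum_{l=1}^\Delta e_{f_l(u),\,\sigma(f_l(u),b_l)}\Big)\in\mathbb R\times\mathbb R^{sp}.$$
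Both components have norm at most $1/2$, so Assumption 1 holds. The loss
$$\mathcal L(o,v)=\tfrac12o^2+\theta^2\psi(v/\theta)$$
satisfies Assumption 2. Averaging over $\chi$, the risk under any of our distributions is
$$J(w)=\frac{\|\Phi(w)\|^2}{128\Delta^2}+\theta^2\,\mathbb E\,\psi(v_{\bar P}).\tag{9}$$

**The planted router.** For $z\in[q]^s$, let $w^z$ be uniform on the $s$ items $\big(u,(z_{f_l(u)})_{l\le\Delta}\big)$, $u\in[s]$. Let $\Pi=\{w^z:z\in[q]^s\}$, so that $|\Pi|\le m^s$.

For $w^z$, the distribution $\omega$ is uniform and every $P_l$ is uniform on the planted keys. Thus $\Phi(w^z)=0$. By (6) and (9),
$$J_z(w^z)=\lambda_1:=\frac{\theta^2}{2s}.$$

**Risk under the null.** Let $w$ be $k$-sparse. If $\|\Phi(w)\|\ge\beta/(2\sqrt{\Delta s})$, then the first term of (9) is at least $\theta^2/s=2\lambda_1$.

Otherwise, Lemma B.4 gives a set $W$ with $\bar P(W)\ge1-2\beta$. Apply Lemma B.2 with $N=(n-1)s$ and $r'=2r\le2\beta s$. Using (8),
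$$\mathbb E_0\,\psi(v_{\bar P})\ge(1-\beta)\frac{\kappa(1-4\beta)^2}{2(n-1)s}\ge\frac{1-9\beta}{1-\delta}\cdot\frac1{2s}\ge\frac{1+\delta/2}{2s}.$$

In both cases, $J_0(w)\ge\lambda_0:=(1+\delta/2)\lambda_1$.

**Counting examples.** A set of at most $k$ items carries at most $k\Delta$ keys. It is safe unless more than $r$ of them are planted. By (5), and since $k\le ns$ and $r+1>\beta s$, it is unsafe with probability at most
$$\binom{k\Delta}{r+1}q^{-(r+1)}\le\Big(\frac{en\Delta}{\beta q}\Big)^{r+1}.$$
By Lemma B.1, excess risk $\theta^2\delta/(8s)$ requires
$$T+1\ge\frac\delta5\Big(\frac{\beta q}{en\Delta}\Big)^{r+1}.\tag{10}$$

For fixed $s,k,\kappa$, this accuracy does not depend on $m$, and $q=\Theta(m^{1/\Delta})$. Therefore
$$\alpha\ge\frac{r+1}\Delta\ge\frac{\beta^2D}{3n}=\frac{\delta^2D}{972\,n}\ge c_\kappa(ns-k).$$
Together with Appendix B.2 and Theorem 4.2, this proves Theorem 4.1(b).

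For Theorem 4.3, we have $D\ge\zeta s$. Then $\Delta$ and $1/\theta$ are bounded in terms of $\kappa$ and $\zeta$, so $\theta^2\delta/(8s)\ge c/s$. By Bertrand's postulate, the dimension $1+sp$ is $O_\kappa(s^2)$.

If $m\ge Cs$ with $C$ large enough, then $q\ge(en\Delta/\beta)^2$ and $q\ge(m/s)^{1/(2\Delta)}$. Hence (10) gives
$$T+1\ge\frac\delta5\,(m/s)^{\beta s/(4\Delta)},$$
which proves Theorem 4.3. ∎

Finally, the training budget enters these arguments only through the binomial coefficients that bound $\gamma$. Raising that budget to $m^{o(1)}$ multiplies those bounds by $m^{o(1)}$. The lower bounds on the exponent are therefore unchanged, as stated at the end of Section 4.
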